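\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thmtools, thm-restate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\softmax}{\mathrm{softmax}}

\title{The I/O Complexity of Attention without Explicit Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FlashAttention computes exact attention on $N$ tokens of dimension $d$ with $O(N^2d^2/M)$ transfers between memory and a cache of size $M$. Saha and Ye proved a matching lower bound for $M \geq d^2$, provided that the algorithm computes every entry of the score matrix $QK^\top$. The scores are not part of the output, however, and an exact algorithm can avoid all of them.

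We prove a matching bound for algorithms that need not compute any score. An algorithm may use real arithmetic, square roots, exponentials and logarithms, with unlimited recomputation and cancellation. Our only condition concerns the quantities that are exponentiated. If each of them couples a query coordinate with at most $b$ key coordinates, and conversely, then $\Omega(\min(N^2d^2/(b^2M), N^2))$ transfers are necessary. All linear combinations of scores and partial scores have $b = 1$. With no condition at all, we prove the bound $\Omega(\min(N^2d^2/M, Nd\sqrt{\log(2N/d)}))$ for $d \leq N$. Finally, for algorithms that do compute the scores, we remove the factor $\log^2 N$ lost in the lower bound of Saha and Ye for binary matrices, whenever $d \geq 4\log(20N)$.

The main tool is the Ax--Schanuel theorem, which turns any exact algorithm into one that also handles $N^2$ independent shifts of the scores.
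\end{abstract}

\section{Introduction}

Attention \cite{Vas17} maps matrices $Q, K, V \in \R^{N \times d}$ to $\softmax(QK^\top)V$. In practice much of its cost comes from moving data between a large memory and a small cache. With a cache of $M$ words, FlashAttention \cite{DFERR22} moves $O(N^2d^2/M)$ words. Saha and Ye \cite{SY24} proved the lower bound
\begin{equation}\label{eq:sy}
  \Omega\left(\min\left(\frac{N^2d^2}{M}, N^2\right)\right),
\end{equation}
even when fast matrix multiplication is allowed. Their theorem assumes that the algorithm computes all $N^2$ entries of $QK^\top$, called the \emph{scores}. The proof bounds the number of scores that the contents of one cache can determine, and the softmax plays no role in it.

Thus \eqref{eq:sy} bounds the cost of an intermediate step, and this step is optional. An attention weight is a product of exponentials of partial scores. These factors can be computed at different times, combined with factors of other weights, and separated again by cancellation. Section~\ref{sec:mixing} shows how to do so in passes that never read a whole query or key. \emph{Can an algorithm save I/O by avoiding the scores?}

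We show that it can save only a constant factor, however it manipulates exponentials of partial scores. To do asymptotically better, it must exponentiate quadratically many expressions that each entangle an unbounded number of different coordinates. For the largest caches we exclude that possibility too.

\subsection{Related Work}

Hong and Kung \cite{HK81} introduced the red-blue pebble game for proving I/O lower bounds on a fixed computation graph. Saha and Ye \cite{SY24} use it to settle the I/O complexity of attention with classical matrix multiplication. For an arbitrary method of computing $QK^\top$ they give a compression argument, which yields \eqref{eq:sy} over finite fields of size $q > N$ and $\Omega(\min(N^2d^2/(M\log^2 N), N^2))$ for binary matrices. Later work treats backward passes and sparse attention \cite{LLSSYZ24}, second-order differentiation \cite{GCL26}, and cache-oblivious algorithms \cite{BCCG27}. These lower bounds also require the scores to be computed. For approximate attention, Papp, Sobczyk and Zouzias \cite{PSZ26} give algorithms with almost linear I/O in $N$, together with algorithm-specific lower bounds.

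Saha, Xu, Ye and Yu \cite{SXYY26} prove size lower bounds for transformers in circuits with exponential and logarithm gates, and Lin and Myrisiotis \cite{LM26} transfer them to machines that branch. Our model adds a cache to these circuits. The construction of \cite{SXYY26} adds free variables to the scores and differentiates with respect to them, using dimension $\Theta(N)$ to make room for the variables. We obtain such variables in every dimension from a theorem of Ax \cite{Ax71}. The use of derivations to study exponentials is standard in differential algebra \cite{Ros76, Kir10}. Bounding communication by the rank of a Hessian is an idea of Abelson \cite{Abe80}, and for higher derivatives we use Naslund's partition rank \cite{Nas20}.

\subsection{Our Contributions}

We consider programs over the reals with the operations $+, -, \times, /, \sqrt{\cdot}, \exp, \log$. In a step $z \gets \exp(a)$ or $a \gets \log(z)$ we call $a$ the \emph{exponent}. Roughly, the step is \emph{$b$-mixing} if, within $a$, each column of $Q$ interacts with at most $b$ columns of $K$ and conversely (Definition~\ref{def:mixing}). Any linear combination of the products $Q[i,\ell]K[j,\ell]$, over any number of tokens and coordinates, is $1$-mixing. Our main result is the following.

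\begin{restatable*}{theorem}{mainThm}\label{thm:main}
Let $b \geq 1$. Suppose that a program with cache size $M$ computes attention, and that at most $N^2/2$ of its $\exp$ and $\log$ steps fail to be $b$-mixing. Then its number of I/O operations is at least
\[
  \frac{N^2}{48 + 1024\, b^2M/d^2} = \Omega\left(\min\left(\frac{N^2d^2}{b^2M}, N^2\right)\right).
\]
\end{restatable*}

The theorem does not restrict how exponents are computed, how many there are, how often they are recomputed, or what is done with their exponentials. For constant $b$ it gives \eqref{eq:sy}, which FlashAttention matches when $d^2 \leq M \leq Nd$. For $M \leq d^2$ and $d \leq N^{0.31}$ it is tight up to a factor $N^{o(1)}$, since both matrix products in attention then take $N^{2+o(1)}$ arithmetic operations \cite{LU18}. In our model \eqref{eq:sy} also holds for all programs that compute the scores (Corollary~\ref{cor:explicit}), so the class of algorithms covered only grows.

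The proof has three steps. First we show that multiplying the exponentials of a correct program by suitable constants makes it compute $\softmax(QK^\top + X)V$, where $X$ is any small matrix. The Hessian of the result in $X$ has rank about $N^2$. Next we write this Hessian as one local term for each block of $M$ I/O operations, plus a remainder whose rank is proportional to the I/O cost. Finally we use the fact that the same $X$ can be introduced through any of the $d$ coordinates. If the two derivatives are taken through random coordinates, each local term has expected rank $O(b^2M^2/d^2 + M)$.

We have not been able to remove the dependence on $b$ for all cache sizes. Higher derivatives do remove it for the largest ones.

\begin{restatable*}{theorem}{generalThm}\label{thm:general}
Let $d \leq N$. Every program with cache size $M$ that computes attention performs
\[
  \Omega\left(\min\left(\frac{N^2d^2}{M},\; Nd\sqrt{\log(2N/d)}\right)\right)
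\]
I/O operations.
\end{restatable*}

Hence FlashAttention is optimal among all programs when $Nd/\sqrt{\log(2N/d)} \leq M \leq Nd$. The input-size argument of \cite{DFERR22} gives this only for $M = \Theta(Nd)$.

Our last result is in the finite field setting of \cite{SY24}, where scores must be computed. It replaces their condition $q > N$ by $q \geq (20N)^{4/d}$. In particular, binary matrices incur no logarithmic loss once $d \geq 4\log(20N)$.

\begin{restatable*}{theorem}{fieldThm}\label{thm:field}
Let $4\log_q(20N) \leq d \leq N$ and $\log_q N \leq M \leq Nd/40$. An algorithm that computes all entries of $QK^\top$ for $Q, K \in \F_q^{N \times d}$, with a cache of $M$ field elements, performs $\Omega(\min(N^2d^2/M, N^2))$ I/O operations in the worst case.
\end{restatable*}

\section{Preliminaries}

We assume $N \geq 2$ and write $[n] = \{1, \dots, n\}$. Logarithms in bounds have base $2$ unless indicated, while the operation $\log$ of a program is the natural logarithm. For subspaces $U, W \subseteq \R^n$, let $U \otimes W$ be the space of matrices whose columns lie in $U$ and whose rows lie in $W$. The entrywise inner product of matrices is $\langle \cdot, \cdot \rangle$.

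\subsection{The Attention Mechanism}

The input is $x = (Q, K, V) \in \R^{3Nd}$. The scores are $s_{ij} = \sum_{\ell=1}^d Q[i,\ell]K[j,\ell]$, and the output $O = \softmax(QK^\top)V$ has entries
\begin{equation}\label{eq:attention}
  O[i,\ell] = \frac{\sum_j e^{s_{ij}}V[j,\ell]}{\sum_j e^{s_{ij}}}.
\end{equation}

\subsection{The Memory Hierarchy}\label{sec:model}

Until Section~\ref{sec:field}, a word is a real number. The memory is unbounded and initially holds the input. The cache holds at most $M$ words and is initially empty.

\begin{definition}[Program]
A \emph{program} is a finite sequence of steps. A step copies a word from memory to cache, copies a word from cache to memory, discards a word, or applies one of $+, -, \times, /, \sqrt{\cdot}, \exp, \log$ to cached words and real constants and puts the result in cache. Steps of the first two kinds are \emph{I/O operations}.

The program is \emph{defined} at an input if all denominators are nonzero and all arguments of $\sqrt{\cdot}$ and $\log$ are positive. It \emph{computes attention} if there is an open ball $\ball \subseteq \R^{3Nd}$ on which it is defined and ends with $O$ in designated memory cells.
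\end{definition}

We regard each word of such a program as an analytic function on $\ball$. Since the ball may be arbitrarily small, our bounds also cover algorithms that use comparisons, integer parts, indirect addressing or coin flips, by the usual argument of fixing an execution path (compare \cite{LM26}). Such an algorithm has countably many finite execution traces, and each trace is a program defined on an open set. If a trace does not compute attention on any ball, then by analyticity it is correct only on a set of measure zero. So for almost every input, every correct execution obeys our lower bounds.

As in \cite{HK81, SY24}, we cut a program with $L$ I/O operations into \emph{epochs} $1, \dots, T$. Each has $M$ I/O operations, except that the last may have fewer. Let $y_t$ list the words in cache at the start of epoch $t$ and the words read during it, and let $m_t$ be the length of this list. Every word computed in epoch $t$ is obtained from $y_t$ and constants. We have $m_t \leq 2M$. Since the cache starts empty and $(T-1)M \leq L$,
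\begin{equation}\label{eq:epochs}
  \sum_t m_t \leq 2L, \qquad \sum_t m_t^2 \leq 4ML.
\end{equation}

\subsection{Mixing Degree}\label{sec:mixing}

\begin{definition}[Mixing Degree]\label{def:mixing}
For an analytic function $a$ on $\ball$, form a bipartite graph on two copies of $[d]$ by joining $\ell$ to $\ell'$ whenever
\[
  \frac{\partial^2 a}{\partial Q[i,\ell]\, \partial K[j,\ell']} \not\equiv 0 \quad \text{for some } i, j.
\]
The \emph{mixing degree} of $a$ is the maximum degree of this graph. An $\exp$ or $\log$ step is \emph{$b$-mixing} if its exponent is the sum of a function of mixing degree at most $b$ and a real linear combination of words that were read from memory and are still in cache.
\end{definition}

The graph may differ from step to step, and every step is $d$-mixing. Along any execution path of FlashAttention each running maximum is a score, so all its exponentials are $1$-mixing. The same holds for $\exp(s_{ij} - y)$ when $y$ is a stored log-normalizer, and for the Gaussian kernel $\exp(-\|Q[i] - K[j]\|^2/2)$. The entries of the intermediate products in $r$ levels of Strassen's algorithm for $QK^\top$ have mixing degree at most $2^r$. This last fact matters only if those entries are themselves exponentiated.

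The following identity, modeled on number-on-forehead protocols \cite{Gro94, PRS97}, shows why counting scores does not suffice even for $b = 1$. It is not used in the proofs. Split $[d]$ into an even number $k$ of groups. Assign a token pair to each $S \subseteq [k]$ of size $k/2$, and let $z_{S,h}$ be the exponential of that pair's partial score on group $h$. With $y = \sum_S \prod_{h \in S} z_{S,h}$, the unnormalized weight of the pair assigned to $S$ is
\[
  \prod_{h=1}^k z_{S,h} = y \prod_{h \notin S} z_{S,h} - \sum_{S' \neq S}\; \prod_{h \in S'} z_{S',h} \prod_{h \notin S} z_{S,h}.
\]
Each summand of $y$ omits a group of coordinates. Once $y$ is known, so does each term on the right, since $S \setminus S' \neq \emptyset$. Thus one stored word lets a program accumulate the contributions of $\binom{k}{k/2}$ weights in passes that each ignore a whole group of coordinates.

\subsection{Transcendence Degree and Partition Rank}

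We rely on two published results. The first is the Ax--Schanuel theorem.

\begin{theorem}[Theorem 3 of \cite{Ax71}]\label{thm:ax}
Let $\K$ be a field of characteristic zero with derivations $\partial_1, \dots, \partial_r$ whose common kernel is $C$. Let $a_1, \dots, a_n, z_1, \dots, z_n$ be nonzero elements of $\K$ with $\partial_\mu z_\nu = z_\nu\, \partial_\mu a_\nu$ for all $\mu, \nu$. If $a_1, \dots, a_n$ are linearly independent over $\mathbb{Q}$ modulo $C$, then $C(a_1, \dots, a_n, z_1, \dots, z_n)$ has transcendence degree at least $n + \operatorname{rank}(\partial_\mu a_\nu)_{\mu,\nu}$ over $C$.
\end{theorem}

Let $k \geq 2$. The \emph{partition rank} of a $k$-linear form is the least number of terms needed to write it as a sum of products $FG$, where $F$ is multilinear in a nonempty proper subset of the $k$ arguments and $G$ is multilinear in the others. The subset may vary from term to term. For $k = 2$ this is matrix rank. Substituting a linear map into each argument does not increase partition rank.

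\begin{lemma}[\cite{Nas20}]\label{lem:naslund}
If $c_1, \dots, c_n$ are nonzero, then the form $\sum_{a=1}^n c_a X_1[a] \cdots X_k[a]$ has partition rank $n$.
\end{lemma}

\section{I/O Complexity of Attention with Bounded Mixing}\label{sec:main}

This section proves our main result.

\mainThm

Fix a program that computes attention on a ball $\ball$ with $L$ I/O operations. It must read the first column of $V$, so $L \geq N$. Index its $\exp$ and $\log$ steps by $\nu$, and let $a_\nu$ be the exponent of step $\nu$. Sections~\ref{sec:shift} and~\ref{sec:rank} make no assumption about mixing.

\subsection{Shifting the Scores}\label{sec:shift}

Given real numbers $\theta = (\theta_\nu)_\nu$, the \emph{perturbed program} replaces the operation $u \mapsto \exp(u)$ at step $\nu$ by $u \mapsto \exp(u + \theta_\nu)$, or the operation $u \mapsto \log(u)$ by $u \mapsto \log(u) - \theta_\nu$. Its words are analytic in $(x, \theta)$ near $\ball \times \{0\}$. The next lemma says that if $\theta_\nu$ depends linearly on the function $a_\nu$, then all cancellations in the program survive the perturbation.

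\begin{lemma}\label{lem:shift}
Let $\lambda$ be a real linear functional on the analytic functions on $\ball$ that vanishes on constants, and let $X[i,j] = \lambda(s_{ij})$. For each $x \in \ball$ and all sufficiently small real $\tau$, the program perturbed by $\theta_\nu = \tau\lambda(a_\nu)$ outputs $\softmax(QK^\top + \tau X)V$.
\end{lemma}

\begin{proof}
Let $\K$ be the fraction field of the ring of analytic functions on $\ball$. The partial derivatives in the $3Nd$ input variables are derivations of $\K$ with common kernel $\R$. Let $\cA$ consist of the input variables, the scores and the exponents $a_\nu$. Let $\F \subseteq \K$ be generated over $\R$ by the words of the program and by $a$ and $e^a$ for all $a \in \cA$. It contains the field $\R(x)$ of rational functions of the input.

\emph{Step 1: a derivation.} Extend the input variables to a maximal subset $\{\beta_1, \dots, \beta_n\}$ of $\cA$ that is linearly independent over $\mathbb{Q}$ modulo $\R$. Its Jacobian has rank $3Nd$. By Theorem~\ref{thm:ax}, $\F$ has transcendence degree at least $n + 3Nd$ over $\R$, and so at least $n$ over $\R(x)$. In characteristic zero, it follows that the derivations $\delta : \F \to \F$ vanishing on $\R(x)$ form an $\F$-vector space of dimension at least $n$.

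For such a derivation and $a \in \cA$, put $\omega_\delta(a) = \delta(e^a)/e^a - \delta a$. By maximality there are integers $r \neq 0, r_1, \dots, r_n$ and a real $c$ with $ra = \sum_\kappa r_\kappa \beta_\kappa + c$. Then $(e^a)^r = e^c \prod_\kappa (e^{\beta_\kappa})^{r_\kappa}$, and therefore
\begin{equation}\label{eq:linear}
  r\,\omega_\delta(a) = \sum_\kappa r_\kappa\, \omega_\delta(\beta_\kappa), \qquad r\,\lambda(a) = \sum_\kappa r_\kappa\, \lambda(\beta_\kappa).
\end{equation}

We claim that the $\F$-linear map $\delta \mapsto (\omega_\delta(\beta_\kappa))_\kappa \in \F^n$ is injective. If $\delta$ is in its kernel, then \eqref{eq:linear} gives $\delta(e^a) = e^a \delta a$ for all $a \in \cA$. So $\delta$ kills the input variables, the scores and their exponentials. It also kills every word, by induction along the program. This is clear for arithmetic steps. For $z = \sqrt{u}$ it follows from $2z\,\delta z = \delta u$, and for $\exp$ and $\log$ steps from $\delta(e^a) = e^a \delta a$. Thus $\delta = 0$.

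By the dimension bound, the map is also surjective. Choose $\delta$ with $\omega_\delta(\beta_\kappa) = \lambda(\beta_\kappa)$ for all $\kappa$. Then \eqref{eq:linear} gives
\begin{equation}\label{eq:derivation}
  \delta(e^a) = e^a\,(\delta a + \lambda(a)) \qquad \text{for all } a \in \cA.
\end{equation}

\emph{Step 2: Taylor series.} Define $\varphi(u) = \sum_{r \geq 0} \tau^r \delta^r(u)/r!$. By the Leibniz rule, $\varphi : \F \to \K[[\tau]]$ is a ring homomorphism. It fixes $\R(x)$ and satisfies $\frac{d}{d\tau}\varphi(u) = \varphi(\delta u)$. For $a \in \cA$ we have
\begin{equation}\label{eq:phi}
  \varphi(e^a) = e^a \exp\big(\varphi(a) - a + \tau\lambda(a)\big),
\end{equation}
because, by \eqref{eq:derivation}, both sides solve $Y' = (\varphi(\delta a) + \lambda(a))\,Y$ with constant term $e^a$.

For a word $u$, let $\hat u \in \K[[\tau]]$ be the Taylor series in $\tau$ of the corresponding word of the perturbed program. We show $\hat u = \varphi(u)$ by induction. It holds for inputs and constants, and arithmetic steps preserve it. Square roots preserve it because a series has at most one square root with a given nonzero constant term. At an $\exp$ or $\log$ step with exponent $a$ and $z = e^a$, the perturbed program satisfies
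\[
  \hat z = e^a \exp\big(\hat a - a + \tau\lambda(a)\big).
\]
This is the relation \eqref{eq:phi}, and it determines each of $\hat a$ and $\hat z$ from the other. The induction is complete.

Since $s_{ij} \in \R(x)$, equation \eqref{eq:phi} gives $\varphi(e^{s_{ij}}) = e^{s_{ij} + \tau X[i,j]}$. Applying $\varphi$ to \eqref{eq:attention} shows that the perturbed output has the same Taylor series as $\softmax(QK^\top + \tau X)V$. For fixed $x$ both are analytic in $\tau$, so they agree near $\tau = 0$.
\end{proof}

\subsection{I/O Complexity and Partition Rank}\label{sec:rank}

We now choose the functionals $\lambda$. Fix a point $x_0 \in \ball$ at which $V[j,1] \neq O[i,1]$ for all $i, j$. One exists because, for $N \geq 2$, none of these finitely many analytic differences vanishes identically.

For an analytic function $a$, let $H(a)$ be the $Nd \times Nd$ matrix of its mixed derivatives in $Q$ and $K$ at $x_0$. We divide matrices of this size into $d \times d$ blocks of size $N \times N$, so that
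\[
  H(a)^{\ell\ell'}[i,j] = \frac{\partial^2 a}{\partial Q[i,\ell]\, \partial K[j,\ell']}(x_0).
\]
Each $\Lambda \in \R^{Nd \times Nd}$ defines a functional $\lambda(a) = \langle \Lambda, H(a) \rangle$. The resulting shift of the scores, and the resulting perturbations within epoch $t$, are
\[
  \sigma(\Lambda) = \sum_{\ell=1}^d \Lambda^{\ell\ell}, \qquad \theta_t(\Lambda) = \big(\langle \Lambda, H(a_\nu) \rangle\big)_{\nu \text{ in epoch } t}.
\]
Let $P = \softmax(QK^\top)$ and $c_{ij} = P[i,j]\,(V[j,1] - O[i,1])$, both evaluated at $x_0$. Every $c_{ij}$ is nonzero. By Lemma~\ref{lem:naslund}, the form
\[
  \Delta_k(X_1, \dots, X_k) = \sum_{i,j} c_{ij}\, X_1[i,j] \cdots X_k[i,j]
\]
on $N \times N$ matrices has partition rank $N^2$. Our key lemma splits this form among the epochs.

\begin{lemma}\label{lem:decomposition}
For every $k \geq 2$ there are $k$-linear forms $G_1, \dots, G_T$ and $R$ such that
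\[
  \Delta_k\big(\sigma(\Lambda_1), \dots, \sigma(\Lambda_k)\big) = \sum_{t=1}^T G_t\big(\theta_t(\Lambda_1), \dots, \theta_t(\Lambda_k)\big) + R(\Lambda_1, \dots, \Lambda_k)
\]
and $R$ has partition rank at most $3(2^k - 2)L$.
\end{lemma}

\begin{proof}
Run the program on $x_0$ with the perturbations $\theta_t(\Lambda)$. Every word becomes an analytic function of $\Lambda$ near $0$. For $S \subseteq [k]$, write $\partial_S$ for the derivative of order $|S|$ at $\Lambda = 0$ in the directions $(\Lambda_h)_{h \in S}$. Let $\cJ$ be the vector space of all forms
\[
  \sum_t G_t\big(\theta_t(\Lambda_1), \dots, \theta_t(\Lambda_k)\big) + \sum_{y}\; \sum_{\emptyset \neq S \subsetneq [k]} (\partial_S\, y) \cdot F_{y,S}.
\]
Here $y$ ranges over the entries of $y_1, \dots, y_T$, each $G_t$ is any $k$-linear form, and each $F_{y,S}$ is any multilinear form in $(\Lambda_h)_{h \notin S}$. By \eqref{eq:epochs}, the double sum has partition rank at most $2L(2^k - 2)$.

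We claim that $\partial_{[k]}u \in \cJ$ for every word $u$, and use induction along the program. Input words do not depend on $\Lambda$. A word computed in epoch $t$ is an analytic function of $\theta_t(\Lambda)$ and of the entries of $y_t$ available before that step. Expand $\partial_{[k]}u$ by the chain rule. Each term is a constant times a product $\prod_{S \in \pi} \partial_S w_S$, where $\pi$ is a partition of $[k]$ and each $w_S$ is one of those entries or a coordinate of $\theta_t$. There are three kinds of terms.
\begin{itemize}
  \item Every $w_S$ is a coordinate of $\theta_t$. As $\theta_t$ is linear, the term vanishes unless all parts of $\pi$ are singletons. In that case it contributes to $G_t$.
  \item The term is a multiple of $\partial_{[k]}y$ for an earlier word $y$. It lies in $\cJ$ by induction.
  \item The term has a factor $\partial_S y$ with $y$ in $y_t$ and $\emptyset \neq S \subsetneq [k]$. It contributes to the double sum.
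\end{itemize}
This proves the claim. In particular $\partial_{[k]}f \in \cJ$, where $f(\Lambda)$ is the sum of the entries in the first column of the output.

We now compute $\partial_{[k]}f$ in a second way. Put
\[
  \alpha_i(\Lambda) = \sum_j c_{ij}\, e^{\sigma(\Lambda)[i,j]}, \qquad \gamma_i(\Lambda) = \sum_j P[i,j]\, e^{\sigma(\Lambda)[i,j]}.
\]
By Lemma~\ref{lem:shift}, $f = f(0) + \sum_i \alpha_i/\gamma_i$ near $0$ on every line through $0$. Both sides are analytic, so they have the same Taylor series. The Leibniz rule gives
\[
  \partial_{[k]}f = \sum_{i=1}^N \sum_{S \subseteq [k]} \partial_S \alpha_i \cdot \partial_{[k] \setminus S}(1/\gamma_i).
\]
The terms with $S = \emptyset$ vanish because $\alpha_i(0) = 0$. The terms with $S = [k]$ add up to $\Delta_k(\sigma(\Lambda_1), \dots, \sigma(\Lambda_k))$ because $\gamma_i(0) = 1$. The other terms have total partition rank at most $N(2^k - 2)$. The lemma follows since $2L + N \leq 3L$.
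\end{proof}

The next lemma limits how the local terms can depend on $\Lambda$.

\begin{lemma}\label{lem:epoch}
For each epoch $t$ there are subspaces $U_t, W_t \subseteq \R^{Nd}$ and $\cY_t \subseteq \R^{Nd \times Nd}$, each of dimension at most $m_t$, with the following properties. Every entry $y$ of $y_t$ has $H(y) \in \cY_t$, and every word $u$ held in cache during the epoch has
\[
  H(u) \in \cE_t := U_t \otimes W_t + \cY_t.
\]
\end{lemma}

\begin{proof}
Let $U_t$, $W_t$ and $\cY_t$ be spanned by $\nabla_Q y(x_0)$, $\nabla_K y(x_0)$ and $H(y)$ respectively, as $y$ ranges over $y_t$. Near $x_0$ we have $u = \Phi(y_t)$ with $\Phi$ analytic. Therefore
\[
  H(u) = \sum_{y, y'} \frac{\partial^2 \Phi}{\partial y\, \partial y'}\, (\nabla_Q y)(\nabla_K y')^\top + \sum_y \frac{\partial \Phi}{\partial y}\, H(y). \qedhere
\]
\end{proof}

\subsection{Bounding the Contribution of an Epoch}

The exponents of an epoch with $m$ words can span about $m^2$ dimensions in one diagonal block, if all the words are devoted to that coordinate. We show that with bounded mixing this cannot happen in many blocks at once. Call a matrix \emph{$b$-sparse} if each of its block rows and block columns has at most $b$ nonzero blocks.

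\begin{lemma}\label{lem:sparse}
Let $U, W, \cY$ have dimension at most $m$, and let $\mathcal{H} \subseteq U \otimes W + \cY$ be a set of $b$-sparse matrices. Let $p_\ell$ be the dimension of the span of $\{h^{\ell\ell} : h \in \mathcal{H}\}$. Then
\[
  \sum_{\ell=1}^d \sqrt{p_\ell} \leq 2d\sqrt{m} + 8bm.
\]
\end{lemma}

\begin{proof}
For each $\ell$, fix a set $\mathcal{H}_\ell \subseteq \mathcal{H}$ of $p_\ell$ matrices whose $(\ell,\ell)$ blocks are linearly independent. Form $J \subseteq [d]$ by including each coordinate independently with probability $1/(4b)$. Call $h \in \mathcal{H}_\ell$ \emph{clean for $\ell$} if $h^{\ell\ell'} = h^{\ell'\ell} = 0$ for all $\ell' \in J \setminus \{\ell\}$, and let $n_\ell$ count these matrices. At most $2b$ coordinates can spoil a given $h$, so $\mathbb{E}\, n_\ell \geq p_\ell/2$. Since $n_\ell \leq p_\ell$, we have $\sqrt{p_\ell}\sqrt{n_\ell} \geq n_\ell$, and hence
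\begin{equation}\label{eq:clean}
  \mathbb{E}\sqrt{n_\ell} \geq \sqrt{p_\ell}/2.
\end{equation}
Moreover, $n_\ell$ is independent of the event $\ell \in J$.

Now fix $J$. For $\ell \in J$, let $U^\ell \subseteq \R^N$ consist of the $\ell$-th blocks of those vectors of $U$ that vanish on all blocks in $J \setminus \{\ell\}$. Define $W^\ell$ from $W$ in the same way. The direct sum of the $U^\ell$ lies in the projection of $U$ to the blocks in $J$, and likewise for $W$. So
\[
  \sum_{\ell \in J} \dim U^\ell \leq m, \qquad \sum_{\ell \in J} \dim W^\ell \leq m.
\]
The matrices that are clean for $\ell$ span an $n_\ell$-dimensional subspace of $U \otimes W + \cY$, on which $h \mapsto h^{\ell\ell}$ is injective. Its intersection with $U \otimes W$ has dimension at least $n_\ell - m$. For $h$ in this intersection, every column in block column $\ell$ lies in $U$ and vanishes on the blocks in $J \setminus \{\ell\}$. The same holds for rows and $W$. Thus $h^{\ell\ell} \in U^\ell \otimes W^\ell$, and $n_\ell \leq m + \dim U^\ell \cdot \dim W^\ell$. It follows that
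\[
  \sum_{\ell \in J} \sqrt{n_\ell} \leq \sum_{\ell \in J} \left(\sqrt{m} + \frac{\dim U^\ell + \dim W^\ell}{2}\right) \leq |J|\sqrt{m} + m.
\]
Taking expectations and using \eqref{eq:clean} gives $\frac{1}{8b} \sum_\ell \sqrt{p_\ell} \leq \frac{d}{4b}\sqrt{m} + m$.
\end{proof}

We can now combine these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e_t$ count the $\exp$ and $\log$ steps of epoch $t$ that are not $b$-mixing. For each of the others, Definition~\ref{def:mixing} and Lemma~\ref{lem:epoch} write $H(a_\nu)$ as a $b$-sparse matrix $h_\nu \in \cE_t$ plus an element of $\cY_t$. Let $p_{t,\ell}$ be the dimension of the span of the blocks $h_\nu^{\ell\ell}$ from epoch $t$.

Let $\iota_\ell(X)$ be the matrix with $X$ in block $(\ell,\ell)$ and zeros elsewhere. Then $\sigma(\iota_\ell(X)) = X$. The linear map $X \mapsto \theta_t(\iota_\ell(X))$ has coordinates $\langle X, H(a_\nu)^{\ell\ell} \rangle$, so its rank is at most $p_{t,\ell} + m_t + e_t$.

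Fix $\ell, \ell' \in [d]$, and apply Lemma~\ref{lem:decomposition} with $k = 2$, $\Lambda_1 = \iota_\ell(X_1)$ and $\Lambda_2 = \iota_{\ell'}(X_2)$. As a bilinear form in $(X_1, X_2)$, the left side has rank $N^2$. The rank of the term of epoch $t$ is at most the rank of either of the two maps through which it factors. Hence
\[
  N^2 \leq 6L + \sum_t \left(m_t + e_t + \min(p_{t,\ell}, p_{t,\ell'})\right).
\]
We average this inequality over all $d^2$ pairs $(\ell, \ell')$. By Lemma~\ref{lem:sparse},
\[
  \frac{1}{d^2} \sum_{\ell, \ell'} \min(p_{t,\ell}, p_{t,\ell'}) \leq \frac{1}{d^2} \Big(\sum_\ell \sqrt{p_{t,\ell}}\Big)^2 \leq 8m_t + \frac{128\, b^2 m_t^2}{d^2}.
\]
With \eqref{eq:epochs} and $\sum_t e_t \leq N^2/2$, we obtain
\[
  \frac{N^2}{2} \leq 24L + \frac{512\, b^2 ML}{d^2},
\]
which is the stated bound.
\end{proof}

Only the first column of the output was used. The theorem therefore holds even when $V$ has a single column.

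\section{I/O Complexity of Attention with Arbitrary Exponents}\label{sec:general}

We now drop the condition on mixing, and keep the notation of Section~\ref{sec:main}.

\generalThm

The first ingredient is a linear-algebraic counterpart of the compression bound in \cite{SY24}. For $X \in \R^{N \times N}$, let $\widetilde{X} = \sum_{i,j} X[i,j]\, H(s_{ij})$. This is the block diagonal matrix with $d$ copies of $X$, so $\langle \Lambda, \widetilde{X} \rangle = \langle \sigma(\Lambda), X \rangle$.

\begin{lemma}\label{lem:scores}
If $U, W, \cY$ have dimension at most $m$, then the space $\{X : \widetilde{X} \in U \otimes W + \cY\}$ has dimension at most $m^2/d^2 + m$.
\end{lemma}

\begin{proof}
The subspace on which $\widetilde{X} \in U \otimes W$ has codimension at most $m$. Let $U_0$ be the space of vectors $\xi \in \R^N$ such that placing $\xi$ in any one of the $d$ blocks, with zeros elsewhere, gives a vector of $U$. Then $d \cdot \dim U_0 \leq m$. Define $W_0$ likewise. If $\widetilde{X} \in U \otimes W$, then $X \in U_0 \otimes W_0$, a space of dimension at most $m^2/d^2$.
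\end{proof}

This already gives the bound of Saha and Ye in our model.

\begin{corollary}\label{cor:explicit}
If every score is a word of the program, then $L \geq N^2/(2 + 4M/d^2)$.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:epoch} and~\ref{lem:scores}, at most $m_t^2/d^2 + m_t$ scores are in cache during epoch $t$. Sum over $t$ and use \eqref{eq:epochs}.
\end{proof}

For Theorem~\ref{thm:general} we differentiate in $k$ directions, chosen so that each epoch's perturbations vanish in at least one of them.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k \geq 2$. Give epoch $t$ weight $m_t$, and assign the epochs one at a time to the currently lightest of $k$ groups. By \eqref{eq:epochs}, the group weights $w_1, \dots, w_k$ satisfy $\sum_h w_h \leq 2L$ and $w_h \leq 2L/k + 2M$.

Let $Z_h$ be the orthogonal complement of
\[
  \Big(\sum_t U_t\Big) \otimes \Big(\sum_t W_t\Big) + \sum_t \cY_t,
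\]
where the sums run over group $h$. By Lemma~\ref{lem:epoch}, $\theta_t$ vanishes on $Z_h$ for every $t$ in group $h$. So on $Z_1 \times \dots \times Z_k$ all the terms $G_t$ of Lemma~\ref{lem:decomposition} vanish. Choosing a linear right inverse of $\sigma : Z_h \to \sigma(Z_h)$ for each $h$, we see that the restriction of $\Delta_k$ to $\sigma(Z_1) \times \dots \times \sigma(Z_k)$ has partition rank at most $3(2^k - 2)L$.

A matrix $X$ is orthogonal to $\sigma(Z_h)$ exactly when $\widetilde{X} \in Z_h^\perp$. By Lemma~\ref{lem:scores}, $\sigma(Z_h)$ has codimension $r_h \leq w_h^2/d^2 + w_h$ in $\R^{N \times N}$. Projecting one argument of a multilinear form onto a subspace of codimension $r$ changes the form by $r$ terms, each a linear form in that argument times a form in the others. Doing so for each argument of $\Delta_k$ in turn gives
\[
  N^2 \leq 3(2^k - 2)L + \sum_h r_h \leq 3 \cdot 2^k L + \frac{4L^2}{kd^2} + \frac{4ML}{d^2}.
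\]
One of the last three terms is at least $N^2/3$, so
\[
  L \geq \min\left(\frac{N^2}{9 \cdot 2^k},\; Nd\sqrt{\frac{k}{12}},\; \frac{N^2d^2}{12M}\right).
\]
Take $k = 2 + \lfloor \frac12 \log(N/d) \rfloor$. Then $k \geq \frac12 \log(2N/d)$ and $N^2/2^k \geq \frac14 Nd\sqrt{N/d}$. The first two entries of the minimum are therefore $\Omega(Nd\sqrt{\log(2N/d)})$.
\end{proof}

\section{I/O Complexity over Small Fields}\label{sec:field}

In this section words are elements of $\F_q$, and computation in the cache is unrestricted. The algorithm is deterministic. At no I/O cost it \emph{reports} positions of $QK^\top$ with their values. All reports must be correct, and every position must be reported.

As in the compression protocol of \cite{SY24}, we take the reports of epoch $t$ to be determined by $t$ and by the words $y_t$, padded to length $2M$. This holds if the schedule is fixed, and also if the algorithm keeps its control state in the cache. The reported positions may depend on the input.

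\fieldThm

Saha and Ye use Vandermonde matrices and BCH codes, in which every small set of rows is linearly independent. We ask only for half of full rank, which random matrices provide over small fields. Call a matrix in $\F_q^{N \times d}$ \emph{spread} if every set of $s$ rows has rank at least $\min(s,d)/2$, for all $s$.

\begin{lemma}\label{lem:spread}
If $d \geq 4\log_q(20N)$, a uniformly random matrix is spread with probability at least $8/9$.
\end{lemma}

\begin{proof}
It suffices to consider $s \leq d$. Expose $s$ given rows in order. If their rank is below $s/2$, then more than $s/2$ of them fall in the span of their predecessors while that span has dimension at most $d/2$. Each such event has conditional probability at most $q^{-d/2}$. The total failure probability is thus at most $\sum_{s \geq 1} N^s 2^s q^{-ds/4} \leq \sum_{s \geq 1} 10^{-s} = 1/9$.
\end{proof}

For $I \subseteq [N]^2$ with $r_i$ positions in row $i$ and $r'_j$ positions in column $j$, define
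\[
  \xi(I) = \max\Big(\sum_i \min(r_i, d),\; \sum_j \min(r'_j, d)\Big).
\]
The first claim of the next lemma is the counting argument of \cite{SY24}.

\begin{lemma}\label{lem:partial}
We have $|I| \leq \xi(I)^2/d^2 + 2\xi(I)$. Moreover, fix values for the positions in $I$, and let $Q, K$ be independent and uniformly random. The probability that both are spread and that $QK^\top$ takes these values on $I$ is at most $q^{-\xi(I)/2}$.
\end{lemma}

\begin{proof}
At most $\xi(I)/d$ rows and at most $\xi(I)/d$ columns contain $d$ or more positions. The other rows contain at most $\xi(I)$ positions in total, as do the other columns. This proves the first claim.

For the second, assume by symmetry that the sum over rows attains the maximum, and condition on a spread $K$. Row $i$ of $Q$ must then satisfy a linear system of rank at least $\min(r_i, d)/2$. The rows of $Q$ are independent, so the probabilities multiply.
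\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
We may assume that no run has more than $N^2$ epochs, since such a run performs at least $N^2$ I/O operations. There are then at most $N^2q^{2M} \leq q^{4M}$ possibilities for $(t, y_t)$. Each determines a set $I$ of positions together with their values. Call a possibility \emph{large} if $\xi(I) > 10M$.

Draw $Q$ and $K$ uniformly at random. By Lemma~\ref{lem:partial}, the probability that both are spread and that $QK^\top$ agrees with some large possibility is at most $q^{4M - 5M} \leq 1/2$. By Lemma~\ref{lem:spread}, both are spread with probability at least $7/9$. So some input agrees with no large possibility. On this input each epoch reports at most $100M^2/d^2 + 20M$ positions, and the number of epochs satisfies
\[
  T \geq \frac{N^2}{100M^2/d^2 + 20M}.
\]
Since $M \leq Nd/40$ and $d \leq N$, the denominator is at most $9N^2/16$, so $T \geq 2$. The number of I/O operations is therefore at least $(T-1)M \geq TM/2 \geq N^2/(200M/d^2 + 40)$.
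\end{proof}

\section{Conclusion}

The lower bound $\Omega(\min(N^2d^2/M, N^2))$ for exact attention does not depend on the scores being computed. It holds for every program whose exponents have bounded mixing degree, and for all programs once $M \geq Nd/\sqrt{\log(2N/d)}$ and $d \leq N$. When the scores are required, it also holds for binary inputs with $d \geq 4\log(20N)$.

The main open problem is to remove $b$ from Theorem~\ref{thm:main}. For $M \geq d^2$, that theorem says that a program beating FlashAttention by a large factor $\kappa$ needs more than $N^2/2$ exponents of mixing degree $\Omega(\sqrt{\kappa})$. We do not know whether such exponents can help. Our proofs over the reals also rely on exactness, and they give no bound for approximate or finite-precision attention.

\end{document}
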